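# Transposable Coded Regression: The Optimal Tradeoff between Recovery Threshold and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent for a regression model whose $m\times d$ feature matrix $X$ is encoded across $n$ workers, each holding an $r/n$ fraction of its size. A gradient takes two products, $Xw$ and $X^\top z$, and the master wants both from the fastest $K$ workers. Known linear codes either need $K\approx 2n/r$ or download $\Omega(\sqrt{Kmd})$ numbers. We propose "transposable coded regression" (TCR), in which the same stored symbols serve both products. For any positive integers $\beta,\beta'$, TCR downloads $\beta m+\beta' d$ numbers and has recovery threshold $\lceil(1+\frac{1}{\beta+\beta'-1})\frac nr\rceil$. It therefore comes arbitrarily close to the lower bound $n/r$ with a download that does not grow with the number of workers. We prove that this tradeoff is asymptotically optimal among all piecewise smooth schemes, including those with nonlinear encodings and any number of rounds. A symmetric version runs in one round and gives the optimal tradeoff for kernel matrices and for least squares with $m\ge d$.

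## I. Introduction

Distributed gradient descent is slowed by workers that answer late and by the traffic that converges on the master. Coded computing measures the first cost by the *recovery threshold* $K$, the number of workers whose answers suffice. It measures the second by the *download*, the total length of those answers.

Suppose each of $n$ workers holds an $r/n$ fraction of the data. Gradient coding (GC) [2] has $K=n-r+1$, and shortening its messages raises $K$ further [3]. For least squares, Li et al. [1] encoded the data itself. Their polynomially coded regression (PCR), later generalized in [4], has $K=2\lceil n/r\rceil-1$, and they proved that linear encodings need $K\ge n/r$. In both GC and PCR each worker returns a full vector of length $d$, so the download is $Kd$.

A smaller download is possible if the gradient is computed as $Xw$ followed by $X^\top z$. The first product is cheap when $X$ is distributed by rows, and the second when it is distributed by columns. Existing schemes handle this conflict in one of two ways.

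- **Store the matrix twice.** Lee et al. [5] encode $X$ and $X^\top$ separately. The download is only $m+d$, but $K=\lceil 2n/r\rceil$.
- **Store it once and download more.** Generalized PolyDot codes [6] cut $X$ into a $p\times q$ grid, and each worker returns vectors of lengths $m/p$ and $d/q$. The download is at least $2\sqrt{Kmd}$, a square-root cost familiar from parallel linear algebra [9]. Coded elastic computing [7] also keeps one copy, but every worker returns a vector of length $d$.

For least squares one can instead precompute and encode $X^\top X$ [8]. The conflict then reappears, because that scheme stores both triangles of a symmetric matrix.

### A. Contributions

We show that neither the second copy nor the square-root cost is necessary, and we determine the tradeoff that replaces them.

The TCR scheme attains $K=\lceil(1+\epsilon)n/r\rceil$ with download $O((m+d)/\epsilon)$. When $m$ and $d$ are comparable, this improves the download of single-copy codes by a factor of order $\sqrt K$ for fixed $\epsilon$. Compared with PCR, it nearly halves the threshold and improves the download by a factor of order $K$. It uses two rounds per gradient, and it applies to every generalized linear model.

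We also prove a matching converse, including the constant. It places no limit on local computation or interaction, and it allows nonlinear encoding and decoding.

| Scheme | Recovery threshold $K$ | Download | Rounds |
|---|---|---|---|
| GC [2] | $n-r+1$ | $Kd$ | 1 |
| PCR [1] | $2\lceil n/r\rceil-1$ | $Kd$ | 1 |
| Two coded copies [5] | $\lceil 2n/r\rceil$ | $m+d$ | 2 |
| Grid codes [6] | $\ge n/r$ | $\ge 2\sqrt{Kmd}$ | 2 |
| **TCR** | $\lceil(1+\frac1{\beta+\beta'-1})\frac nr\rceil$ | $\beta m+\beta'd$ | 2 |

*Table I. Cost of one gradient for schemes that encode $X$ linearly.*

The key idea is to express each entry of $X$ in two ways, using the two sides of a single parity check. One side serves $Xw$ and the other serves $X^\top z$. Rearranging indices lets many entries share the same check.

A parity check is used to create two disjoint recovery sets in PIR codes [10], and shared checks on small sets of nodes appear in layered and determinant regenerating codes [11], [12]. Our protection against stragglers is the MDS coding of [5]. The converse differentiates a protocol, a method due to Abelson [13], and then applies a theorem of Faltings and Wüstholz [14].

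## II. Problem setting and main results

### A. Distributed gradient descent for regression problems

Let $X\in\mathbb R^{m\times d}$ have rows $x_i^\top$, and let the master hold the labels $y_i$. For a loss $\sum_i f(x_i^\top w,y_i)$, the gradient is $X^\top z$, where $z_i=\partial_1 f((Xw)_i,y_i)$. We consider three tasks.

- **Two-product task.** Return $Xw$ on query $w$, and return $X^\top z$ on query $z$. This gives the gradient for any differentiable $f$.
- **Gradient task.** Return $X^\top Xw$ on query $w$, by any method. This is the least-squares problem of [1].
- **Symmetric task.** The data is a positive definite matrix $G\in\mathbb R^{d\times d}$. Return $Gw$ on query $w$. Examples are $G=X^\top X$ and a kernel matrix.

### B. Coded computation schemes and their recovery thresholds

A scheme has the following parts.

- **Encoding functions.** Before any query, worker $j$ stores $E_j(X)\in\mathbb R^S$. In the notation of [1], $S=\frac rn md$.
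- **Computation functions.** The master broadcasts the query. Workers then send real numbers, each a function of the sender's storage, the query, and all numbers sent so far.
- **Decoding function.** The master computes the answer from the query and the numbers received.

**Definition 1.** A scheme has *recovery threshold* $K$ and *download* $L$ if it answers exactly whenever any $K$ workers respond, with each sending at most $L/K$ numbers in total. Its *overhead* is
$$\lambda=\frac{KS}{md}=\frac{K}{n/r}.$$
A two-product scheme has *download factors* $(\beta,\beta')$ if its download is $\beta m$ for $Xw$ and $\beta'd$ for $X^\top z$.

Lower bounds need some regularity, since one real number can hold the digits of many. Fix the responding workers. An input, consisting of data and a query, is *regular* if near it the workers speak in a fixed order and the scheme is given by $C^2$ encoding, computation and decoding functions on open sets. A scheme is *regular* if almost every input is regular. This covers every algorithm of bounded length built from arithmetic operations and comparisons.

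> How close to $n/r$ can the recovery threshold be for a given download? Which scheme attains the limit?

### C. Main results

Write $x_+=\max\{x,0\}$, and assume $K\le n$.

**Theorem 1 (two products).**

(i) *Let $\beta,\beta'$ be positive integers such that $(\beta+\beta'-1)K^\beta$ divides $m$ and $K^{\beta'}$ divides $d$. TCR has linear encodings, one round per product, recovery threshold $K$, download factors $(\beta,\beta')$, and*
$$\lambda=1+\frac1{\beta+\beta'-1}.$$

(ii) *Every regular scheme with recovery threshold $K$ and real download factors $\beta,\beta'\ge1$ satisfies*
$$\lambda\ \ge\ 1-\delta+\frac{(1-\delta-\beta\beta'/K)_+^2}{\beta+\beta'-1},\qquad \delta=\frac\beta d+\frac{\beta'}m .$$

For fixed integers $\beta,\beta'$, the two expressions agree as $m,d,K\to\infty$. Part (ii) also shows that, as $m,d\to\infty$, overhead exactly $1$ requires $\beta\beta'\ge K$. So the square-root cost is unavoidable with no redundancy, while any fixed positive redundancy removes it.

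**Theorem 2 (kernels and least squares).** *Consider the symmetric task, or the gradient task with $m\ge d$.*

(i) *Let $\beta,p$ be positive integers such that $p(2\beta-1)K^\beta$ divides $d$. There is a one-round scheme with recovery threshold $K$, download $\beta d$, and*
$$KS\le\frac{d^2}2\Big(1+\frac1{2\beta-1}+\frac1p\Big).$$

(ii) *Every regular scheme with recovery threshold $K$ and download $\beta d$, where $\beta\ge1$, satisfies*
$$KS\ \ge\ \frac{d^2}2\Big(1-\delta+\frac{(1-\delta-\beta^2/K)_+^2}{2\beta-1}\Big),\qquad\delta=\frac{3\beta}d .$$

The optimal threshold at download $\beta d$ is thus asymptotically $\frac{2\beta}{2\beta-1}\cdot\frac{d^2}{2S}$. The scheme of [8] is the point $\beta=1$. As $\beta$ grows, the threshold approaches half that of [8] and a quarter of that of PCR applied to a kernel matrix.

For least squares, Theorem 2 encodes $X^\top X$, which is nonlinear in $X$. The next result treats the linear encodings of [1], without assuming that the gradient is computed through two products.

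**Theorem 3 (least squares with linear encodings).** *Let $\mu=\min\{m,d\}$. Every regular scheme for the gradient task with linear encodings, recovery threshold $K$ and download $L$ satisfies*
$$\lambda\ \ge\ 1-\delta+\frac{\mu}{3L}\Big(1-\delta-\frac{2L^2}{K\mu^2}\Big)_+^2,\qquad\delta=\frac{2L/\mu+1}{d}.$$

*Remark 1.* Suppose $L\ge2\max\{m,d\}$. Subject to divisibility, TCR with $\beta=\lfloor L/2m\rfloor$ and $\beta'=\lfloor L/2d\rfloor$ has download at most $L$ and $\lambda\le1+4\mu/L$. For fixed $L/\mu$ and large $K,m,d$, the optimal threshold is therefore $(1+\Theta(\mu/L))\,n/r$.

## III. Transposable coded regression

Fix an $n\times K$ real matrix $(g_{j,k})$ in which every $K$ rows are independent, such as a Vandermonde matrix. Write $[K]=\{1,\dots,K\}$.

### A. Illustrative example

Take $\beta=1$ and $\beta'=2$. Cut $X$ into two horizontal strips $U$ and $V$. Cut each strip into $K\times K^2$ blocks, written $U[a;b,c]$ and $V[a;b,c]$, where $a$ is the block row and $(b,c)$ is the block column. Define
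$$Y_1[a,b,c]=U[a;b,c],\qquad Y_2[a,b,c]=V[b;a,c],\qquad Y_3=-Y_1-Y_2 .$$
Worker $j$ stores the three arrays, each coded along a different index:
$$\sum_a g_{j,a}Y_1[a,b,c],\qquad\sum_b g_{j,b}Y_2[a,b,c],\qquad\sum_c g_{j,c}Y_3[a,b,c].$$
This is $3K^2$ blocks, while $X$ has $2K^3$ blocks. Hence $\lambda=3/2$.

The first two stored arrays are $U$ and $V$ coded along their rows. They give MDS-coded pieces of $Uw$ and $Vw$, so $Xw$ costs a download of $m$.

For $X^\top z$, use the other side of the parity check:
$$U[a;b,c]=-Y_2[a,b,c]-Y_3[a,b,c],\qquad V[a;b,c]=-Y_1[b,a,c]-Y_3[b,a,c].$$
Split $z$ into $z_U$ and $z_V$. Then $X^\top z=h_1+h_2$, where
$$h_1[b,c]=-\sum_a\big(Y_2[a,b,c]^\top z_U[a]+Y_1[b,a,c]^\top z_V[a]\big),$$
$$h_2[b,c]=-\sum_a\big(Y_3[a,b,c]^\top z_U[a]+Y_3[b,a,c]^\top z_V[a]\big).$$
In $h_1$, the index $b$ occupies the coded position of both arrays. In $h_2$, the index $c$ does. Worker $j$ can therefore send $\sum_b g_{j,b}h_1[b,c]$ and $\sum_c g_{j,c}h_2[b,c]$. Any $K$ workers determine $h_1$ and $h_2$, with a download of $2d$.

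### B. Description of TCR and proof of Theorem 1(i)

Put $t=\beta+\beta'$, $m=(t-1)K^\beta m_0$ and $d=K^{\beta'}d_0$.

**Data encoding and placement.** The indicator vectors of the $\beta$-element subsets of $[t]$ span $\mathbb R^t$. Indeed, their differences span the vectors with coordinate sum zero, and each of them has nonzero sum. So we can choose $\beta$-element subsets $I_1,\dots,I_{t-1}$ whose indicators, together with the all-ones vector, form a basis.

Consider arrays $Y$ of $m_0\times d_0$ blocks indexed by $\mathbf k\in[K]^t$. For a $\beta$-element set $I$, let $\operatorname{mat}_I(Y)$ be the block matrix that has $Y[\mathbf k]$ in block row $\mathbf k_I$ and block column $\mathbf k_{I^c}$. The coordinates of $\mathbf k_I$ and $\mathbf k_{I^c}$, listed in increasing order of position, are called the row digits and the column digits. The map $\operatorname{mat}_I$ is a linear bijection.

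Cut $X$ into equal horizontal strips $X_1,\dots,X_{t-1}$. By the choice of the $I_s$, there are unique arrays $Y_1,\dots,Y_t$, linear in $X$, with
$$\sum_{u=1}^tY_u=0,\qquad\sum_{u\in I_s}Y_u=\operatorname{mat}_{I_s}^{-1}(X_s)\quad(s\in[t-1]).\tag{1}$$
For each $u\in[t]$, worker $j$ stores the $K^{t-1}$ blocks
$$\sum_{k_u=1}^K g_{j,k_u}\,Y_u[\mathbf k].\tag{2}$$
Thus $S=tK^{t-1}m_0d_0$. Since $md=(t-1)K^tm_0d_0$, we get $\lambda=t/(t-1)$.

**Local computation.** Define two families of $m\times d$ matrices.

- For $\rho\in[\beta]$, strip $s$ of $A_\rho$ is $\operatorname{mat}_{I_s}(Y_u)$, where $u$ is the $\rho$th smallest element of $I_s$.
- For $\rho\in[\beta']$, strip $s$ of $B_\rho$ is $-\operatorname{mat}_{I_s}(Y_u)$, where $u$ is the $\rho$th smallest element of $I_s^c$.

By (1),
$$X=\sum_{\rho=1}^{\beta}A_\rho=\sum_{\rho=1}^{\beta'}B_\rho.\tag{3}$$

Consider a vector whose index contains digits in $[K]$. Let $\Gamma_{j,\rho}$ split it into $K$ subvectors according to the $\rho$th digit and combine them with coefficients $g_{j,1},\dots,g_{j,K}$. This divides the length by $K$.

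By construction, every block of $\Gamma_{j,\rho}A_\rho$ is one of the blocks (2). Every block of $\Gamma_{j,\rho}B_\rho^\top$ is the negative transpose of one of them. Worker $j$ can therefore answer the two queries with
$$\big(\Gamma_{j,\rho}A_\rho w\big)_{\rho\in[\beta]}\qquad\text{and}\qquad\big(\Gamma_{j,\rho}B_\rho^\top z\big)_{\rho\in[\beta']}.$$
These messages have lengths $\beta m/K$ and $\beta'd/K$.

**Aggregation and decoding.** A vector $v$ is determined by $\Gamma_{j,\rho}v$ for any $K$ values of $j$. So any $K$ workers give all the vectors $A_\rho w$, or all the vectors $B_\rho^\top z$. The master adds them using (3). The responding workers may differ between the two products. ∎

### C. Symmetric matrices and proof of Theorem 2(i)

For the gradient task, take $G=X^\top X$. The construction uses only the symmetry of $G$.

Cut $G$ into $p\times p$ square blocks $G^{ab}$. Write $d/p=(2\beta-1)K^\beta m_0$, and index the coordinates within a block by $[2\beta-1]\times[K]^\beta\times[m_0]$. Use the same $\beta$ digits for rows and for columns.

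For $a<b$, encode $G^{ab}$ by TCR with $\beta'=\beta$, obtaining matrices $A^{ab}_\rho$ and $B^{ab}_\rho$. For each diagonal block, worker $j$ stores $\Gamma_{j,1}G^{aa}$. Define $H_1,\dots,H_\beta$ by
$$H^{ab}_\rho=A^{ab}_\rho,\quad H^{ba}_\rho=(B^{ab}_\rho)^\top\quad(a<b),\qquad H_1^{aa}=G^{aa},\quad H^{aa}_\rho=0\quad(\rho>1).$$
Then $G=\sum_\rho H_\rho$, and worker $j$ holds every block of $\Gamma_{j,\rho}H_\rho$. It sends $\Gamma_{j,\rho}H_\rho w$ for each $\rho$, a total of $\beta d/K$ numbers. Any $K$ workers determine $Gw$. The storage satisfies
$$KS=\frac{2\beta}{2\beta-1}\binom p2\frac{d^2}{p^2}+\frac{d^2}p\le\frac{d^2}2\Big(\frac{2\beta}{2\beta-1}+\frac1p\Big).\qquad∎$$

### D. Complexity analysis of TCR

**Encoding and decoding.** Both use fixed linear combinations of blocks. For fixed $n$ and $t$, encoding takes $O(md)$ operations and decoding takes $O(m+d)$.

**Computation at each worker.** Direct evaluation takes $\beta md/K$ multiplications for $Xw$ and $\beta'md/K$ for $X^\top z$. The factors $\beta$ and $\beta'$ can be removed asymptotically, as follows.

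In either product, each stored block is multiplied by at most $c=t-1$ vectors. Brockett and Dobkin [16] showed that, for fixed $c$, the matrix multiplication tensor $\langle N,c,N\rangle$ has rank $N^2+o(N^2)$. So for every $\epsilon>0$ there is an $N$ and an identity
$$\sum_{i=1}^c z_i^\top Yw_i=\sum_{\ell=1}^{R}\zeta_\ell(z)^\top\eta_\ell(Y)\,\omega_\ell(w),\qquad R\le(1+\epsilon)N^2.$$
Here $Y$ is cut into $N\times N$ sub-blocks, each vector is cut into $N$ pieces, and $\zeta_\ell,\eta_\ell,\omega_\ell$ are linear combinations of these parts. We assume that $N$ divides $m_0$ and $d_0$.

Let the worker store the matrices $\eta_\ell(Y)$ in place of each block $Y$. The products $\eta_\ell(Y)\omega_\ell(w)$ yield all the $Yw_i$, and the products $\eta_\ell(Y)^\top\zeta_\ell(z)$ yield all the $Y^\top z_i$. The storage is then at most $(1+\epsilon)S$. Each query takes $(1+\epsilon)S+O(m+d)$ multiplications, with a constant depending on $K,t,\epsilon$. Thus $r$ measures computation as well as storage, as it does for PCR.

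## IV. Lower bounds on the recovery threshold

Fix the responding workers to be $1,\dots,K$. We first show that a regular scheme yields two linear decompositions of almost the whole data space, one by columns and one by rows. We then bound the storage needed to support both.

### A. Linearizing a scheme

**Lemma 1.** *Let a scheme with download $L$ compute $F(X,w)$, and let $(X_0,w_0)$ be a regular input. Let $J_j$ be the Jacobian of $E_j$ at $X_0$. There exist*

- *a subspace $\mathcal D$ of data directions, of codimension at most $L$,*
- *subspaces $W_j$ of the output space, with $\dim W_j\le L/K$, and*
- *bilinear maps $\Phi_j$ with values in $W_j$,*

*such that $\sum_jW_j$ contains the image of $\partial_XF$, and*
$$\partial_\xi\partial_\Delta F=\sum_j\Phi_j(\xi,J_j\Delta)\qquad\text{for all }\Delta\in\mathcal D.\tag{4}$$
*Derivatives are taken at $(X_0,w_0)$. Identity (4) holds for directions $\xi=(0,w')$. If the encodings are linear, it holds for all directions $\xi=(\Delta',w')$.*

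*Proof.* Near the input, the numbers sent are
$$\tau_k=\phi_k\big(E_{j(k)}(X),w,\tau_1,\dots,\tau_{k-1}\big),$$
and $F=\psi(w,\tau)$. Let $N$ be the strictly lower triangular matrix with entries $\partial\phi_k/\partial\tau_i$. Let $v_k$ be the gradient of $\phi_k$ with respect to the stored symbols. The chain rule gives
$$\partial_\Delta\tau_k=v_k^\top J_{j(k)}\Delta+\sum_iN_{ki}\,\partial_\Delta\tau_i,\qquad\partial_\Delta F=\partial_\tau\psi\cdot\partial_\Delta\tau.\tag{5}$$
Let $P_k$ be the $k$th column of $\partial_\tau\psi\,(I-N)^{-1}$, and let $W_j$ be the span of the $P_k$ with $j(k)=j$. Then $\partial_\Delta F=\sum_kP_k\,v_k^\top J_{j(k)}\Delta$, which proves the claim about the image.

Let $\mathcal D=\{\Delta:\partial_\Delta\tau=0\text{ at }(X_0,w_0)\}$. The identities (5) hold throughout a neighborhood, so we may differentiate them along $\xi$. For $\Delta\in\mathcal D$, the terms containing the factor $\partial_\Delta\tau$ vanish. In both stated cases, $\partial_\xi J_j=0$. What remains is
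$$\partial_\xi\partial_\Delta F=\sum_kP_k\,(\partial_\xi v_k)^\top J_{j(k)}\Delta,$$
where $\partial_\xi v_k$ is the total derivative along the execution and is linear in $\xi$. Grouping the terms by worker gives (4). ∎

### B. The cost of two decompositions

Let $V\neq0$ be a finite-dimensional real vector space with subspaces $R_1,\dots,R_K$. Its *slope* is $\alpha=\sum_j\dim R_j/\dim V$. It is *semistable* if $\sum_j\dim(R_j\cap U)\le\alpha\dim U$ for every subspace $U$.

Every such space has a *Harder–Narasimhan filtration* $0=V_0\subset V_1\subset\dots\subset V$, with the following property [14]. Each quotient $V_a/V_{a-1}$, equipped with the images $R_{j,a}$ of $R_j\cap V_a$, is semistable, and the slopes of these quotients strictly decrease.

We use the theorem that, in characteristic zero, tensor products of semistable multi-filtered spaces are semistable. For filtrations with one proper step it implies the following.

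**Lemma 2 (Faltings and Wüstholz [14]; see also [15]).** *Let $(V;R_j)$ and $(V';C_j)$ be semistable with slopes $\alpha$ and $\alpha'$. Then every subspace $U\subseteq V\otimes V'$ satisfies*
$$\sum_j\dim\big(U\cap(R_j\otimes V'+V\otimes C_j)\big)\le(\alpha+\alpha')\dim U.$$

Identify $M=\mathbb R^{m\times d}$ with $\mathbb R^m\otimes\mathbb R^d$. The next lemma is the core of the converse.

**Lemma 3.** *Let $R_j\subseteq\mathbb R^m$ and $C_j\subseteq\mathbb R^d$ have dimensions at most $b>0$ and $b'$, with $\sum_jC_j=\mathbb R^d$. Put $t=Kb/m+Kb'/d$. Let $\mathcal Z_j$ be a linear space of pairs $(A,A')$ with $A\in R_j\otimes\mathbb R^d$ and $A'\in\mathbb R^m\otimes C_j$. Suppose that $\sum_j\mathcal Z_j$ contains $(\Delta,\Delta)$ for every $\Delta$ in a subspace $\mathcal D$. Assume one of the following.*

(a) *$\mathcal D$ has codimension at most $e$ in $M$. Put $D=md$ and $\kappa=Kbb'$.*

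(b) *$m=d$, $R_j=C_j$, $b=b'$, every pair has $A'=A^\top$, and $\mathcal D$ has codimension at most $e$ in the symmetric matrices. Put $D=d^2/2$ and $\kappa=Kb(b+1)/2$.*

*Then*
$$\sum_j\dim\mathcal Z_j\ \ge\ D-e+\frac{(D-e-\kappa)_+^2}{(t-1)D}.$$

*Proof.* Let $\mathcal N_j=\{A-A':(A,A')\in\mathcal Z_j\}$ and $\mathcal N=\sum_j\mathcal N_j$. The difference map sends $\sum_j\mathcal Z_j$ onto $\mathcal N$, and its kernel contains a copy of $\mathcal D$. Hence
$$\sum_j\dim\mathcal Z_j\ge D-e+\dim\mathcal N.\tag{6}$$
It remains to bound $\dim\mathcal N$, and we may assume $D-e-\kappa>0$.

*Step 1: a filtration of $M$.* Let $(V_a)$ and $(V'_c)$ be the Harder–Narasimhan filtrations of $(\mathbb R^m;R_j)$ and $(\mathbb R^d;C_j)$, with slopes $\alpha_a$ and $\alpha'_c$. In case (b), take them equal. The $C_j$ span the last quotient, which has the smallest slope, so every $\alpha'_c\ge1$.

List the pairs $(a,c)$ in nonincreasing order of $\alpha_a+\alpha'_c$, and let $t_i\ge1$ be this sum for the $i$th pair. Let $M_i$ be the sum of the spaces $V_a\otimes V'_c$ over the first $i$ pairs. Because the slopes strictly decrease, a pair is listed after all pairs that are coordinatewise below it. So if $(a,c)$ is the $i$th pair,
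$$M_i/M_{i-1}\cong(V_a/V_{a-1})\otimes(V'_c/V'_{c-1}).$$
Let $q_i$ be the dimension of this space. Then
$$\sum_iq_i=md,\qquad\sum_it_iq_i=d\sum_j\dim R_j+m\sum_j\dim C_j\le t\,md.\tag{7}$$

For a fixed $j$, choose a basis of $\mathbb R^m$ adapted to both the filtration and $R_j$. This is possible for any one subspace. Do the same for $\mathbb R^d$ and $C_j$. In the product basis, all the $M_i$, as well as $R_j\otimes\mathbb R^d$ and $\mathbb R^m\otimes C_j$, are coordinate subspaces. We use this twice below.

*Step 2: each graded piece.* For $U\subseteq M$, let $\operatorname{gr}_iU$ be the image of $U\cap M_i$ in $M_i/M_{i-1}$. Put $\nu_i=\dim\operatorname{gr}_i\mathcal N$, so that $\sum_i\nu_i=\dim\mathcal N$.

We have $\mathcal N_j\subseteq R_j\otimes\mathbb R^d+\mathbb R^m\otimes C_j$. The product basis then shows that
$$\operatorname{gr}_i\mathcal N_j\subseteq\operatorname{gr}_i\mathcal N\cap\big(R_{j,a}\otimes(V'_c/V'_{c-1})+(V_a/V_{a-1})\otimes C_{j,c}\big).$$
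Lemma 2 gives
$$\sum_j\dim\operatorname{gr}_i\mathcal N_j\le t_i\nu_i.\tag{8}$$

*Step 3: each quotient.* Fix $x\ge1$, and let $k$ be the number of indices with $t_i>x$. A bar denotes the image in $M/M_k$, taken componentwise for pairs. For any $U\subseteq M$,
$$\dim\bar U=\sum_{t_i\le x}\dim\operatorname{gr}_iU.$$

By the product basis, the images of $R_j\otimes\mathbb R^d$ and $\mathbb R^m\otimes C_j$ intersect in the image of $R_j\otimes C_j$. So the difference map $\bar{\mathcal Z}_j\to\bar{\mathcal N}_j$ has kernel of dimension at most $bb'$.

In case (b), transposition preserves $M_k$ and acts on the quotient. An element of the kernel has $\bar A=\bar A^\top$, so $\bar A$ is the image of a symmetric element of $R_j\otimes R_j$. The kernel then has dimension at most $b(b+1)/2$.

Applying the argument for (6) in the quotient, we obtain in both cases
$$\dim\bar{\mathcal D}+\dim\bar{\mathcal N}\le\sum_j\dim\bar{\mathcal Z}_j\le\kappa+\sum_j\dim\bar{\mathcal N}_j.$$

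Put $\theta=D/(md)$. Then $\dim\bar{\mathcal D}\ge\theta\sum_{t_i\le x}q_i-e$. This is immediate in case (a). In case (b), the quotient has a basis of matrix units closed under transposition, so its symmetric part has at least half its dimension. Combining these bounds with (8) yields
$$\theta\sum_{t_i\le x}q_i-e-\kappa\ \le\ \sum_{t_i\le x}(t_i-1)\nu_i.\tag{9}$$

*Step 4: averaging.* Integrate (9) over $x\in[1,1+2T]$, where $T>0$. The $i$th term is present on an interval of length $(2T-(t_i-1))_+$.

By (7), the left side integrates to at least $2T(D-e-\kappa)-(t-1)D$. Since $y(2T-y)_+\le T^2$ for $y\ge0$, the right side integrates to at most $T^2\dim\mathcal N$. Taking $T=(t-1)D/(D-e-\kappa)$ gives
$$\dim\mathcal N\ge\frac{(D-e-\kappa)^2}{(t-1)D}.$$
Together with (6), this proves the lemma. ∎

### C. Proofs of the converse bounds

**Proof of Theorem 1(ii).** By Fubini's theorem, there are $X_0$, $w_0$ and $z_0\ne0$ such that $(X_0,w_0)$ and $(X_0,z_0)$ are regular for the respective products. Apply Lemma 1 to each, and call the resulting output subspaces $R_j$ and $C_j$. The mixed derivatives in (4) are $\Delta w'$ and $\Delta^\top z'$.

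Letting $w'$ and $z'$ vary, we get linear maps $\mathsf A_j:\mathbb R^S\to R_j\otimes\mathbb R^d$ and $\mathsf A'_j:\mathbb R^S\to\mathbb R^m\otimes C_j$ such that
$$\Delta=\sum_j\mathsf A_j(J_j\Delta)=\sum_j\mathsf A'_j(J_j\Delta)\tag{10}$$
on a subspace $\mathcal D$ of codimension at most $e=\beta m+\beta'd$. The $C_j$ span $\mathbb R^d$, because $\Delta\mapsto\Delta^\top z_0$ is onto.

Set $\mathcal Z_j=\{(\mathsf A_jv,\mathsf A'_jv):v\in\mathbb R^S\}$, which has dimension at most $S$. Apply Lemma 3(a) with $b=\beta m/K$ and $b'=\beta'd/K$, and divide by $md$. ∎

*Remark 2 (coding is essential).* Suppose workers store only uncoded entries. If $\Delta\in\mathcal D$ is supported on entries held by worker $j$ alone, (10) gives $\Delta\in R_j\otimes C_j$. So there are at most $bb'+e$ such entries. Every entry is stored at least once, and therefore $\lambda\ge2-\beta\beta'/K-K\delta$. For large matrices, uncoded placement must pay either the second copy or the square-root cost, even without stragglers.

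**Proof of Theorem 2(ii).** For the symmetric task, take a regular input $(G_0,w_0)$ with $w_0\ne0$.

For the gradient task, take a regular input $(X_0,w_0)$ with $w_0\neq0$ and $X_0$ of rank $d$, and put $G_0=X_0^\top X_0$. The smooth map $G\mapsto X_0G_0^{-1/2}G^{1/2}$ sends $G_0$ to $X_0$, and sends each $G$ to a matrix with Gram matrix $G$. Composing the encoders with this map gives a scheme for the symmetric task that is regular at $(G_0,w_0)$.

In either case, Lemma 1 gives $\Delta=\sum_j\mathsf A_j(J_j\Delta)$ on a subspace of codimension at most $e=\beta d$ in the symmetric matrices. Here $\mathsf A_j$ takes values in $R_j\otimes\mathbb R^d$, and $\dim R_j\le b=\beta d/K$. The $R_j$ span $\mathbb R^d$, because $\Delta\mapsto\Delta w_0$ is onto.

Transposing gives the second decomposition. Apply Lemma 3(b) to $\mathcal Z_j=\{(\mathsf A_jv,(\mathsf A_jv)^\top):v\in\mathbb R^S\}$. We have $t=2\beta$, $e/D=2\beta/d$ and $\kappa/D=\beta^2/K+\beta/d$, which gives the stated bound. ∎

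**Proof of Theorem 3.** Let $h=\lceil m/d\rceil$. By Fubini's theorem, we can choose $w_0$ and $X^{(1)},\dots,X^{(h)}$ such that

- every $(X^{(i)},w_0)$ is regular,
- $z_0=X^{(1)}w_0\ne0$, and
- the matrix $[X^{(1)}\cdots X^{(h)}]$ has rank $m$.

By the last condition, $\sum_iH_iX^{(i)\top}=I_m$ for some $m\times d$ matrices $H_i$.

Apply Lemma 1 at each of these inputs, obtaining $\mathcal D_i$ and $W_j^{(i)}\subseteq\mathbb R^d$. The encodings are linear, so $J_j=E_j$ at all of them. Let
$$\mathcal D=\Big\{\Delta\in\bigcap_i\mathcal D_i:\Delta w_0=0\Big\},$$
which has codimension at most $e=hL+m$. For $\Delta\in\mathcal D$ and $\xi=(\Delta',w')$, the derivative at the $i$th input is
$$\partial_\xi\partial_\Delta(X^\top Xw)=\Delta^\top(\Delta'w_0+X^{(i)}w')+X^{(i)\top}\Delta w'.$$

First take $i=1$, $w'=0$ and $\Delta'=z'w_0^\top/\|w_0\|^2$. The right side becomes $\Delta^\top z'$. By (4), the second decomposition in (10) holds with $C_j=W_j^{(1)}$.

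Next take $\Delta'=-X^{(i)}w'w_0^\top/\|w_0\|^2$. The right side becomes $X^{(i)\top}\Delta w'$. So $X^{(i)\top}\Delta$ is a sum over $j$ of matrices that are linear in $E_j\Delta$ and have columns in $W_j^{(i)}$. Multiplying by $H_i$ and summing over $i$ gives the first decomposition in (10), with $R_j=\sum_iH_iW_j^{(i)}$.

To see that the $C_j$ span $\mathbb R^d$, take the first derivative at $(X^{(1)},w_0)$ in the direction $z_0v^\top$. It equals
$$\big(\|z_0\|^2I+X^{(1)\top}z_0w_0^\top\big)v.$$
Every eigenvalue of this matrix is $\|z_0\|^2$ or $2\|z_0\|^2$, so the derivative is onto.

Now apply Lemma 3(a) with $b=hL/K$ and $b'=L/K$. Since $h/m\le2/\mu$, we have $t\le3L/\mu$, $\kappa/D\le2L^2/(K\mu^2)$ and $e/D\le\delta$. This proves the theorem. ∎

## V. Numerical evaluation

We evaluate the formulas on one instance; we have not run cluster experiments. Take $m=d=49152$, $n/r=96$ and $n\ge192$.

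| Scheme | Recovery threshold | Download per gradient |
|---|---|---|
| PCR [1] | 191 | $191d$ |
| Two coded copies [5] | 192 | $2d$ |
| Grid codes [6] | at least 96 | more than $19d$ |
| TCR with $\beta=\beta'=2$ | 128 | $4d$ |

*Table II. Schemes with linear encodings and equal storage per worker.*

By Theorem 1(ii), no regular two-product scheme with download factors $(2,2)$ has a threshold below 126 on this instance. TCR is within two workers of that limit.

The results have three limitations. First, TCR needs dimensions of at least $K^\beta$ and $K^{\beta'}$, so at large $K$ only small download factors are practical. Second, our bounds meet at integer download factors, and we do not determine the optimum between them. Third, for least squares with linear encodings, Theorem 3 fixes the excess over $n/r$ only up to a constant factor.
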